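# Matching Bounds on the Stagnation of Adaptively Sketched Bregman Projection Methods for Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Bregman projection (SBP) method finds sparse solutions of linear systems by exact projections generated by $\frac12\|x\|^2+\lambda\|x\|_1$. Its known iteration bounds grow linearly in the ratio $\kappa$ of $\lambda$ to the smallest nonzero magnitude in the solution. We determine how far sketching and sampling can reduce this growth, for large $\kappa$ and in the worst case over right-hand sides and starting points. For every distribution of candidate sketches, we prove a lower bound valid for all sampling rules, and we show that one rule attains it up to a matrix-dependent constant and the usual spectral constant. A finite dictionary removes $\kappa$ if and only if its sketches contain certain edge directions determined by the matrix. For Gaussian matrices with proportional dimensions and sparsity, and sketches smaller than a fixed fraction of the sparsity, this takes exponentially many sketches. For Gaussian sketches of size $\tau$ and $s$-sparse solutions in the exact recovery regime, halving the Bregman distance takes order $\kappa$, $\kappa/\log\kappa$ or $\sqrt\kappa$ iterations according as $s-\tau$ is at least three, two or one.

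## 1 Introduction

The randomized Kaczmarz method [2] solves a consistent system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by projecting onto one equation at a time. It has been extended to sketched equations [3], to adaptive sampling [4], and to Bregman projections that produce sparse iterates [5]. Yuan, Zhang, Wang and Zhang [1] combined these extensions in the SBP method
$$x^{k+1}=\arg\min_x D_f^{z^k}(x^k,x)\quad\text{subject to}\quad S_k^\top Ax=S_k^\top b, \tag{1.1}$$
where $z^k\in\partial f(x^k)$ and $S_k\in\mathbb R^{m\times\tau}$. We study their motivating case
$$f(x)=\tfrac12\|x\|^2+\lambda\|x\|_1 .$$
The target $\bar x$ is the minimizer of $f$ subject to $Ax=b$.

On the one hand, the framework offers much freedom, since both the sketches and the sampling rule can be designed. On the other hand, all six rates for the sparse Kaczmarz method in [1, Section 5.2] contain the same factor
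$$\frac{|\bar x|_{\min}}{|\bar x|_{\min}+2\lambda},$$
where $|\bar x|_{\min}$ is the smallest nonzero magnitude in $\bar x$. The resulting iteration bounds are linear in $\kappa=\lambda/|\bar x|_{\min}$. This factor comes from the error bound of Lai and Yin [6] and of Schöpfer and Lorenz [5], and it persists in recent analyses such as [7]. It reflects the stagnation familiar from linearized Bregman iterations [8]. Acceleration improves the dependence on the error bound by changing the update [9]. We ask how much can be gained within (1.1), where exact projections allow arbitrarily long dual steps.

The answer is governed by a new constant $\rho(\kappa)$, which measures how close the available sketches come to finitely many *edge directions* of $A$. Let $K(\kappa)$ be the worst-case number of iterations that the best rule needs to halve the expected Bregman distance. For large $\kappa$ we prove
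$$\frac{c}{\rho(\kappa)}\le K(\kappa)\le\frac{C}{\sigma^2\rho(\kappa)}. \tag{1.2}$$
Here $c$ and $C$ depend only on $A$, and the spectral constant $\sigma^2$ does not depend on $\kappa$. The lower bound holds even for rules that know $\bar x$ and all future candidate sketches. Since $\rho(\kappa)\ge1/(1+\kappa)$, the upper bound recovers the known order in $\kappa$, and it improves that order whenever an improvement is possible. We know of no earlier lower bound in $\kappa$ for general sketches and rules.

The rule attaining (1.2) is Bregman's most remote set control [10]. Kostic and Salzo [11] proved its linear convergence for Legendre functions, a class that excludes our nonsmooth $f$. Our upper bound starts from Rockafellar's conformal decomposition [12], as used in monotropic programming [13] and circuit augmentation [14]. The new steps are to pass from elementary vectors to edge directions, and to quantify the cost of using a sketch that only approximates such a direction.

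Our bounds count iterations and concern the global contraction factor, not the local rate after the support is found. The constants in (1.2) may grow quickly with the dimension, so Section 5.3 adds a lower bound with explicit dependence on it. The lower bounds use a worst-case starting point, as the convergence theorems of [1] allow. Theorem 5.2(b) treats the start at the origin for a narrower class of rules.

Section 2 fixes notation, and Section 3 describes the sampling rule. Section 4 proves (1.2). Section 5 applies it to finite dictionaries, Gaussian sketches and compressed sensing matrices. Section 6 concludes.

## 2 Preliminaries

Let $R=\mathcal R(A^\top)$ have dimension $r\ge2$. We write $P_V$ for the orthogonal projector onto $V$. The restriction of $v$ to an index set $T$ is $v_T$, padded with zeros when needed, and
$$R_T=\{v\in R: v_T=0\}.$$
The positive constants $c,C,\kappa_0$ depend only on $A$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Dividing $b$ and the iterates by $\lambda$, we assume $\lambda=1$.

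### 2.1 Bregman distance and projection

Let $\mathrm{sh}_\mu(z)=\operatorname{sign}(z)\max(|z|-\mu,0)$ entrywise, and let $\mathrm{sh}=\mathrm{sh}_1$. Then $z\in\partial f(x)$ if and only if $x=\mathrm{sh}(z)$. Consequently $\bar x$ is the solution for $b=A\bar x$ if and only if $\bar x=\mathrm{sh}(\bar z)$ for some $\bar z\in R$.

Recall that $D_f^z(x,y)=f(y)-f(x)-\langle z,y-x\rangle$. Given $z$, put
$$x=\mathrm{sh}(z),\qquad p=z-x\in[-1,1]^n,\qquad \varepsilon=\varepsilon(z)=\|x-\bar x\|.$$
The Bregman distance to the solution is
$$\Phi(z):=D_f^z(x,\bar x)=\tfrac12\|x\|^2-\langle z,\bar x\rangle+f(\bar x)
=\tfrac12\varepsilon^2+\sum_j|\bar x_j|\,|p_j-\operatorname{sign}\bar x_j|. \tag{2.1}$$
The function $\Phi$ is convex and separable, and its gradient $x-\bar x$ is 1-Lipschitz. The $j$th term of the last sum vanishes when $x_j\bar x_j>0$.

For $\kappa\ge1$, a **$\kappa$-instance** is a nonzero $b\in\mathcal R(A)$ with $|\bar x|_{\min}\ge1/\kappa$, together with a starting point $z^0\in R$ such that $\Phi(z^0)>0$.

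**Lemma 2.1.** *Let $z\in R$ and $I=\operatorname{supp}\bar x$. If $\kappa\ge1$ and $|\bar x|_{\min}\ge1/\kappa$, then*
$$\|(z-\bar z)_I\|^2\le4\kappa\Phi(z). \tag{2.2}$$
*For every solution $\bar x$,*
$$\varepsilon\le C\|P_R(x-\bar x)\|. \tag{2.3}$$

*Proof.* For $j\in I$ we have $z_j-\bar z_j=(x_j-\bar x_j)+(p_j-\operatorname{sign}\bar x_j)$ and
$$|p_j-\operatorname{sign}\bar x_j|^2\le2\kappa|\bar x_j|\,|p_j-\operatorname{sign}\bar x_j|.$$
Summing and using (2.1) gives (2.2).

The second bound is a form of Stewart's lemma on scaled projections [15]. For each sign pattern occurring in $R$, fix a vector of $R$ with that pattern whose nonzero entries have magnitude at least one. Let $w$ be the vector fixed for the pattern of $z-\bar z$. Since $\mathrm{sh}$ is monotone,
$$\|x-\bar x\|_1\le\langle x-\bar x,w\rangle\le\|w\|\,\|P_R(x-\bar x)\|.\qquad\square$$

### 2.2 Sketching

We identify a sketch $S$ with the subspace $V=\mathcal R(A^\top S)\subseteq R$, assumed nonzero. The dual update of SBP [1, Section 3.1] is
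$$z^+\in\arg\min_{y\in z+V}\Phi(y),\qquad x^+=\mathrm{sh}(z^+).$$
Its optimality condition is $x^+-\bar x\perp V$. The sketched loss of [1] equals $g_V(x)=\|P_V(x-\bar x)\|^2$. By the three-point identity and strong convexity, the **gain** of the step satisfies
$$G_V(z):=\Phi(z)-\Phi(z^+)=D_f^z(x,x^+)\ge\tfrac12\|x^+-x\|^2\ge\tfrac12g_V(x). \tag{2.4}$$

A **menu** $\mathcal M$ is a random nonempty finite set of sketches. At iteration $k$ an independent copy $\mathcal M_k$ is drawn, and a **rule** selects $V_k\in\mathcal M_k$ and a minimizer $z^{k+1}$. Unless stated otherwise, a rule may use any information, including $\bar x$ and future menus. We write $\Phi_k=\Phi(z^k)$.

Non-adaptive sampling has a one-element menu, and the sketch Motzkin rule of [1] has a menu of $\beta$ sketches. Every rule on a finite dictionary is covered by taking the whole dictionary as the menu.

## 3 The sampling rule

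The adaptive rules of [1] rank sketches by $g_V$, which only bounds the gain from below. Algorithm 1 ranks them by the gain itself. By (2.4), this does not require knowledge of $\bar x$.

> **Algorithm 1** (max-gain SBP method)
>
> 1. **Input:** $A$, $b$, $z^0\in R$, and a menu distribution. Set $x^0=\mathrm{sh}(z^0)$.
> 2. For $k=0,1,2,\dots$, perform steps 3–5.
> 3. Draw $\mathcal M_k$ and compute the SBP update $(z_V,x_V)$ for each $V\in\mathcal M_k$.
> 4. Choose $V_k\in\arg\max_{V\in\mathcal M_k}D_f^{z^k}(x^k,x_V)$.
> 5. Set $z^{k+1}=z_{V_k}$ and $x^{k+1}=x_{V_k}$.

An iteration costs one projection per menu entry. For one-element menus, Algorithm 1 is the non-adaptive SBP method. Proposition 5.1 will show that step 4 cannot in general be replaced by the max-distance rule.

## 4 Convergence analysis

### 4.1 Important constants

The spectral constant of the menu is
$$\sigma^2=\min_{v\in R,\ \|v\|=1}\mathbb E\max_{V\in\mathcal M}\|P_Vv\|^2\in[0,1].$$
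This is the constant of [1] for the sketch Motzkin rule, except that we minimize over $R$. The infimum over all $v\notin\operatorname{Null}(A)$ would be zero whenever $r<n$. By (2.3) and (2.4),
$$\bar G(z):=\mathbb E\max_{V\in\mathcal M}G_V(z)\ge c\sigma^2\varepsilon(z)^2. \tag{4.1}$$

**Definition 4.1.** A unit vector $u\in R$ is an *edge direction* if $R_T=\mathbb Ru$ for some set $T=\{j:|z_j|\ge1\}$ with $z\in R$. Let $\mathcal E$ be the set of edge directions, and define
$$\rho(\kappa)=\min_{u\in\mathcal E}\ \mathbb E\max_{V\in\mathcal M}\frac1{1+\kappa\operatorname{dist}(u,V)^2}.$$

The set $\mathcal E$ is finite and depends only on $R$. It contains the directions of the edges of the polytope $R\cap[-1,1]^n$, so it spans $R$. If $r=n$, it consists of the signed coordinate vectors.

Let $K(\kappa)$ be the least $k$ such that, on every $\kappa$-instance, some rule achieves $\mathbb E\Phi_k\le\Phi_0/2$. The next two theorems give (1.2).

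### 4.2 A lower bound for every rule

**Theorem 4.1.** *For every menu distribution and every $\kappa\ge\kappa_0$, there is a $\kappa$-instance on which every rule satisfies*
$$\mathbb E\Phi_k\ge\bigl(1-Ck\rho(\kappa)\bigr)\Phi_0\qquad\text{for all }k\ge0.$$

We first show that entries which have already been found limit the length of all later steps. Define
$$\delta_T(V)=\min\{\|v_T\|:v\in V,\ \|v\|=1\}.$$

**Lemma 4.1.** *Suppose that $\bar x_j^2>2\Phi_0$ for all $j\in T$. Consider any sketches for which $\Sigma_k=\sum_{i<k}\delta_T(V_i)^{-2}$ is finite. Then, for $i<k$,*
$$\|z^{i+1}-z^i\|\le\frac{\sqrt{2(\Phi_i-\Phi_{i+1})}}{\delta_T(V_i)}.$$
*Moreover,*
$$\|z^k-z^0\|^2\le2\Sigma_k(\Phi_0-\Phi_k),\qquad \Phi_0-\Phi_k\le2\varepsilon(z^0)^2\Sigma_k .$$

*Proof.* For $j\in T$ we have $|x_j^i-\bar x_j|\le\sqrt{2\Phi_i}<|\bar x_j|$, so $z^i_T=x^i_T+\operatorname{sign}\bar x_T$. Hence
$$\delta_T(V_i)\|z^{i+1}-z^i\|\le\|x^{i+1}-x^i\|,$$
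and (2.4) gives the first claim. The Cauchy–Schwarz inequality gives the second. By convexity, $\Phi_0-\Phi_k\le\varepsilon(z^0)\|z^k-z^0\|$, and combining this with the second claim gives the third. $\square$

**Lemma 4.2.** *For every $u\in\mathcal E$ and $\kappa\ge\kappa_0$, there is a $\kappa$-instance on which every sequence of sketches satisfies*
$$1-\frac{\Phi_k}{\Phi_0}\le C\sum_{i<k}\frac1{1+\kappa\operatorname{dist}(u,V_i)^2}.$$

*Proof.* Take $z$ and $T$ from Definition 4.1. Multiplying $z$ by a number slightly above one gives a point $z^0$ with $|z^0_j|>1$ on $T$ and $|z^0_j|<1$ elsewhere.

Let $t>0$ be the first value at which $|z_j^0+tu_j|=1$ for some $j\notin T$, and let $J$ be the set of these indices. For small $\zeta>0$, the vector
$$\bar x=\mathrm{sh}\bigl(z^0+(t+\zeta)u\bigr)=x^0+\zeta u_J$$
is the solution for $b=A\bar x$. By (2.1),
$$\varepsilon(z^0)^2=\zeta^2\|u_J\|^2,\qquad\Phi_0=\zeta\|u_J\|^2(t+\zeta/2).$$
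Choose $\zeta=1/(\kappa\min_{j\in J}|u_j|)$. For large $\kappa$ this is a $\kappa$-instance to which Lemma 4.1 applies. Therefore $1-\Phi_k/\Phi_0\le C\Sigma_k/\kappa$.

The map $v\mapsto v_T$ on $R$ has kernel $\mathbb Ru$. Thus each unit vector $v\in V$ satisfies
$$\|v_T\|\ge c\operatorname{dist}(v,\mathbb Ru)=c\operatorname{dist}(u,\mathbb Rv)\ge c\operatorname{dist}(u,V).$$
Since also $1-\Phi_k/\Phi_0\le1$, we obtain
$$1-\frac{\Phi_k}{\Phi_0}\le\sum_{i<k}\min\Bigl\{1,\frac C{\kappa\operatorname{dist}(u,V_i)^2}\Bigr\}.$$
This remains true when some distance is zero, and it implies the claim. The constants are uniform because $\mathcal E$ is finite. $\square$

*Proof of Theorem 4.1.* Apply Lemma 4.2 to a direction attaining $\rho(\kappa)$. Bound the $i$th term by its maximum over $\mathcal M_i$ and take expectations. $\square$

### 4.3 Convergence of max-gain SBP

**Theorem 4.2.** *For every menu distribution and every $\kappa$-instance, Algorithm 1 satisfies*
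$$\mathbb E\Phi_k\le\bigl(1-c\sigma^2\rho(\kappa)\bigr)^k\Phi_0\qquad\text{for all }k\ge0.$$

The proof uses three lemmas. The first transfers progress from a good direction to a nearby sketch.

**Lemma 4.3.** *Let $0<a\le1$ and $\Lambda\ge0$. If $\Phi(z+w)\le(1-a)\Phi(z)$ and $\operatorname{dist}(w,V)^2\le\Lambda\Phi(z)$, then*
$$2G_V(z)+\tfrac12\varepsilon^2\ge\frac{a^2}{4(1+\Lambda)}\Phi(z).$$

*Proof.* Let $v=P_Vw$ and $\theta\in[0,1]$. The point $z+\theta v/2$ is the midpoint of $z+\theta w$ and $z+\theta(v-w)$. Convexity and smoothness give
$$2\bigl(\Phi(z)-G_V(z)\bigr)\le(2-\theta a)\Phi(z)+\varepsilon\theta\|v-w\|+\tfrac12\theta^2\|v-w\|^2 .$$
The last two terms sum to at most $\frac12\varepsilon^2+\theta^2\Lambda\Phi(z)$. Now take $\theta=a/(2+2\Lambda)$. $\square$

The second lemma splits a move that preserves the thresholded vector into moves along edge directions. The number of pieces must stay bounded even when the polytope involved has very short edges.

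**Lemma 4.4.** *There is an integer $N=N(A)$ with the following property. Let $\mu>0$ and $z,w\in R$ satisfy $\mathrm{sh}_\mu(z+w)=\mathrm{sh}_\mu(z)$. Then $w$ is a sum of at most $N$ multiples $d$ of edge directions, each satisfying*
$$\|d\|\le\|w\|,\qquad\mathrm{sh}_\mu(z+d)=\mathrm{sh}_\mu(z).$$

*Proof.* By scaling, let $\mu=1$. Put $B=\{j:|z_j|>1\}$ and $\xi=\operatorname{sign}z_B$, and let $O$ be a closed orthant containing $w$. Let $\Pi$ be the polyhedron of pairs $(y,v)\in R\times(R\cap O)$ such that
$$\xi_jy_j\ge1,\ \ v_j=0\quad(j\in B),\qquad |y_j|\le1,\ \ |y_j+v_j|\le1\quad(j\notin B).$$
Then $(z,w)\in\Pi$, and only finitely many such polyhedra occur.

We first decompose one pair $(y,v)\in\Pi$ without bounding the number of pieces. Both $y$ and $y+v$ lie in the polytope
$$Q=\{y'\in R:y'_B=y_B,\ \|y'_{B^c}\|_\infty\le1\}.$$
Every edge of $Q$ is parallel to an edge direction, as Definition 4.1 shows when applied at its midpoint.

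Write $y=\sum_\pi\gamma_\pi\pi$ as a convex combination of vertices with positive weights. Then $v=\sum_\pi\gamma_\pi(y+v-\pi)$. Each $y+v-\pi$ is a nonnegative combination of the edge vectors $\pi'-\pi$ at $\pi$. Also, $y+t(\pi'-\pi)\in Q$ for $0\le t\le\gamma_\pi$. Cutting each term into sufficiently short equal parts, we obtain a finite sum $v=\sum_ld^l$ of multiples of edge directions with $y+d^l\in Q$ and $\|d^l\|\le\|v\|$. For $v=0$ we use the empty sum.

The image of $\Pi$ under $(y,v)\mapsto(y_{B^c},v)$ is a polytope. Fix preimages $(y^\nu,v^\nu)$ of its vertices, and fix decompositions $v^\nu=\sum_ld^{\nu l}$ as above. These choices depend only on $\Pi$. Write
$$(z_{B^c},w)=\sum_\nu\alpha_\nu(y^\nu_{B^c},v^\nu)$$
as a convex combination. Then $w=\sum_{\nu,l}\alpha_\nu d^{\nu l}$ has a bounded number of terms.

Each term vanishes on $B$, and $(z+\alpha_\nu d^{\nu l})_{B^c}$ is a convex combination of points of $[-1,1]^{B^c}$. Finally, $\|\alpha_\nu d^{\nu l}\|\le\alpha_\nu\|v^\nu\|\le\|w\|$, because all $v^\nu$ lie in one orthant. $\square$

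The third lemma shows that an edge direction makes good progress whenever the error $\varepsilon$ is too small for (4.1) to be useful.

**Lemma 4.5.** *There are $C_0>0$ and $a\in(0,1]$, depending only on $A$, such that the following holds on every $\kappa$-instance. If $z\in R$ and $\Phi(z)>C_0\varepsilon^2$, then some multiple $d$ of an edge direction satisfies*
$$\Phi(z+d)\le(1-a)\Phi(z),\qquad\|d\|^2\le C\kappa\Phi(z).$$

*Proof.* An elementary vector of $R$ is a nonzero vector of minimal support. There are finitely many up to scaling. Hence there is $\chi=\chi(A)$ with $\|w\|\le\chi|w_j|$ for every elementary $w$ and every $j\in\operatorname{supp}w$. Put $C_0=\max\{n\chi,2n^2N\}$.

By [12], $\bar z-z$ is a sum of at most $n$ elementary vectors $w^l$ whose nonzero entries have the signs of the corresponding entries of $\bar z-z$. A convex function $\varphi$ of one variable satisfies
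$$\sum_l\bigl(\varphi(t_l)-\varphi(0)\bigr)\le\varphi\Bigl(\sum_lt_l\Bigr)-\varphi(0)$$
when the $t_l$ have a common sign. Applying this to each coordinate of $\Phi$, we find one $w=w^l$ with
$$\Phi(z)-\Phi(z+w)\ge\Phi(z)/n. \tag{4.2}$$

By convexity, $\varepsilon\|w\|\ge\Phi(z)/n>\chi\varepsilon^2$. So for $j\in\operatorname{supp}w$,
$$|\bar z_j-z_j|\ge|w_j|>\varepsilon\ge|\bar x_j-x_j|.$$
This rules out $x_j\bar x_j>0$, and therefore $|x_j|,|\bar x_j|\le\varepsilon$. Thus $z_j$, $\bar z_j$ and the intermediate value $z_j+w_j$ all lie in $[-1-\varepsilon,1+\varepsilon]$. In other words,
$$\mathrm{sh}_{1+\varepsilon}(z+w)=\mathrm{sh}_{1+\varepsilon}(z).$$

For any $d$ with $\mathrm{sh}_{1+\varepsilon}(z+d)=\mathrm{sh}_{1+\varepsilon}(z)$, formula (2.1) gives
$$\bigl|\Phi(z)-\Phi(z+d)-\langle\bar x,d\rangle\bigr|\le n\varepsilon^2/2 .$$
Taking $d=w$ and using (4.2), we get $\langle\bar x,w\rangle\ge\Phi(z)/n-n\varepsilon^2/2>0$. One piece $d$ from Lemma 4.4 has $\langle\bar x,d\rangle\ge\langle\bar x,w\rangle/N$. For this piece,
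$$\Phi(z)-\Phi(z+d)\ge\frac{\Phi(z)}{nN}-n\varepsilon^2\ge\frac{\Phi(z)}{2nN}.$$

Since $\langle\bar x,w\rangle>0$, some index $j$ lies in both supports. By (2.2),
$$\|d\|\le\|w\|\le\chi|\bar z_j-z_j|\le2\chi\sqrt{\kappa\Phi(z)}.\qquad\square$$

*Proof of Theorem 4.2.* We may assume $\sigma^2>0$. It suffices to show $\bar G(z)\ge c\sigma^2\rho(\kappa)\Phi(z)$ for all $z\in R$. If $\Phi(z)\le C_0\varepsilon^2$, this follows from (4.1).

Otherwise take $d\in\mathbb Ru$ from Lemma 4.5, and apply Lemma 4.3 with $\Lambda=C\kappa\operatorname{dist}(u,V)^2$. Maximizing over the menu and taking expectations gives
$$2\bar G(z)+\tfrac12\varepsilon^2\ge c\rho(\kappa)\Phi(z).$$
By (4.1), the left side is at most $C\bar G(z)/\sigma^2$. $\square$

## 5 Applications

### 5.1 Finite dictionaries and the sparse Kaczmarz method

For a dictionary $V_1,\dots,V_q$, put
$$\Delta=\max_{u\in\mathcal E}\min_i\operatorname{dist}(u,V_i).$$

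**Corollary 5.1.** *If $\Delta>0$ and $\kappa\ge\kappa_0$, there is a $\kappa$-instance on which every rule needs at least $c\Delta^2\kappa$ iterations to halve $\mathbb E\Phi_k$. If $\Delta=0$, uniform sampling satisfies $\mathbb E\Phi_k\le(1-c/q)^k\Phi_0$ on all instances.*

*Proof.* With the whole dictionary as the menu, $\rho(\kappa)=1/(1+\kappa\Delta^2)$. Theorem 4.1 gives the first claim. If $\Delta=0$, then $\sigma^2\ge c$ because $\mathcal E$ spans $R$. By Theorem 4.2 the largest gain is at least $c\Phi(z)$, and uniform sampling selects it with probability at least $1/q$. $\square$

Thus no sampling rule improves the order of $\kappa$ in the sparse Kaczmarz bounds of [1], unless every edge direction is parallel to a row of $A$. For the max-distance rule, even a dictionary with $\Delta=0$ may not be enough.

**Proposition 5.1.** *Let $A\in\mathbb R^{2\times3}$ have pairwise nonparallel unit columns. Some dictionary of three sketches of size one has $\Delta=0$. However, for every finite dictionary of sketches of size one and every $\kappa\ge\kappa_0$, the max-distance rule with ties broken by least index needs at least $c\kappa$ iterations to halve $\Phi$ on some $\kappa$-instance.*

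*Proof.* For the $j$th column $a_j$, the point $z=A^\top a_j$ has $T=\{j\}$ in Definition 4.1. So the edge directions are the unit vectors on the three distinct lines $R_{\{j\}}$. These lines form the required dictionary.

Now take any dictionary of lines. After a step with $V_i$, the vector $P_R(x-\bar x)$ is orthogonal to $V_i$. The loss of $V_l$ is then proportional to $\sin^2\angle(V_i,V_l)$. Let $(i,l)$ be the lexicographically first pair with the largest angle. After a step with $V_i$, the rule alternates between $V_l$ and $V_i$.

One edge direction has distance at least $c$ from both lines. Take its instance from Lemma 4.2, and use the result of one step with $V_i$ as the starting point. The next $k$ steps reduce $\Phi$ by a fraction of at most $C(k+1)/\kappa$. $\square$

### 5.2 Gaussian sketches

To treat sparse solutions, we use the standard dual certificate condition.

> **(C$_s$)** For every $I$ with $|I|\le s$ and every $\xi\in\{\pm1\}^I$, some $y\in R$ has $y_I=\xi$ and $\|y_{I^c}\|_\infty<1$.

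It holds whenever basis pursuit recovers all $s$-sparse vectors [16, Theorems 4.26 and 4.30]. It implies that the restriction $R\to\mathbb R^I$ is onto for $|I|\le s$.

Perturbing the certificates, we can therefore fix $\eta>0$ with the following property. Every $s$-sparse $\bar x$ with $\|\bar x\|\le\eta$ equals $\mathrm{sh}(\bar z)$ for some $\bar z\in R$ with $|\bar z_j|\le1-\eta$ off the support. Before scaling, this is the exact recovery regime $\lambda\ge\|\bar x\|/\eta$. Define $K_s(\kappa)$ like $K(\kappa)$, using only these solutions.

For $\omega\ge2$, let $\psi_d(\omega)$ be given by the following table.

| $d$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| $\psi_d(\omega)$ | $\sqrt\omega$ | $\omega/\log\omega$ | $\omega$ |

**Theorem 5.1.** *Let each menu consist of $\beta\ge1$ independent standard Gaussian $m\times\tau$ sketches, and let $\kappa\ge\kappa_0$.*

*(a) If $d=r-\tau\ge1$, then $K(\kappa)\asymp\psi_d(2+\kappa\beta^{-2/d})$.*

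*(b) If (C$_s$) holds and $d=s-\tau\ge1$, then $K_s(\kappa)\asymp\psi_d(2+\kappa\beta^{-2/d})$.*

*Algorithm 1 attains both orders.*

For $d\ge3$, choosing among $\beta$ sketches therefore gains at most a factor of order $\beta^{2/d}$, however the choice is made.

**Lemma 5.1.** *Let $X_1,\dots,X_\beta\ge0$ be i.i.d., with $1\le d\le r$ and $\mathbb P(X_1\le t)\le Ct^d$ for $0<t\le1$. Then*
$$\mathbb E\max_i\frac1{1+\kappa X_i^2}\le\frac C{\psi_d(2+\kappa\beta^{-2/d})}.$$
*The statement also holds with both bounds reversed and $C$ replaced by $c$.*

*Proof.* The expectation equals $\int_0^\infty\mathbb P(\kappa\min_iX_i^2\le y)(1+y)^{-2}\,dy$. Put $\omega=\kappa\beta^{-2/d}$. Since $1-(1-t)^\beta\asymp\min\{1,\beta t\}$ on $[0,1]$, the expectation is bounded in the required direction by a constant times
$$\omega^{-d/2}\int_0^\omega\frac{y^{d/2}}{(1+y)^2}\,dy+\frac1{1+\omega}\ \asymp\ \frac1{\psi_d(2+\omega)}.\qquad\square$$

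**Lemma 5.2.** *Assume (C$_s$) and $1\le|T|\le s-1$. For $\kappa\ge\kappa_0$, there is a $\kappa$-instance with $\bar x$ $s$-sparse and $\|\bar x\|\le\eta$ on which every sequence of sketches satisfies*
$$1-\frac{\Phi_k}{\Phi_0}\le\sum_{i<k}\min\Bigl\{1,\frac2{\kappa\,\delta_T(V_i)^2}\Bigr\}.$$

*Proof.* Fix $x^0$ with support $T$ and norm at most $\eta/2$, and fix $z^0\in R$ with $\mathrm{sh}(z^0)=x^0$. Choose $j\notin T$ and put $\bar x=x^0\pm e_j/\kappa$, with the sign chosen so that $\bar x_jz^0_j\le0$. Then $\varepsilon(z^0)=1/\kappa$ and $1/\kappa\le\Phi_0\le3/\kappa$. Apply Lemma 4.1 and use $\Phi_k\ge0$. $\square$

*Proof of Theorem 5.1.* The columns of $Y=A^\top S$ are independent nondegenerate Gaussian vectors in $R$, so $\sigma^2\ge c$. We use the following standard fact. The squared distance from a fixed unit vector to a uniformly random $\tau$-dimensional subspace of $\mathbb R^{\tau+d}$ has the law $\mathrm{Beta}(d/2,\tau/2)$. That distance is therefore at most $t$ with probability $\asymp t^d$, for $0<t\le1$. The same estimate holds after a fixed linear isomorphism.

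*Part (a).* We have $\mathbb P(\operatorname{dist}(u,V)\le t)\asymp t^{r-\tau}$. Apply Lemma 5.1 and (1.2).

*Lower bound in (b).* Fix $T$ with $|T|=s-1$. The row submatrix $Y_T$ is a fixed invertible matrix times a standard Gaussian $(s-1)\times\tau$ matrix. In the latter, the distance from each column to the span of the others has a chi distribution with $d$ degrees of freedom. Its least singular value is at least $\tau^{-1/2}$ times the least of these distances. Hence $\mathbb P(\sigma_{\min}(Y_T)\le t)\le Ct^d$.

Since $V$ is independent of $\|S\|_F$,
$$\mathbb P(\delta_T(V)\le t)\,\mathbb P(\|S\|_F\le1)\le\mathbb P\bigl(\sigma_{\min}(Y_T)\le t\|A\|\bigr)\le Ct^d .$$
Lemmas 5.1 and 5.2 now give the lower bound.

*Upper bound in (b).* We show that $\bar G(z)\ge c\Phi(z)/\psi_d(2+\kappa\beta^{-2/d})$. By (4.1), we may assume $\Phi(z)>2\varepsilon^2$.

Put $I=\operatorname{supp}\bar x$ and $h=\|(z-\bar z)_I\|$. In each nonzero term of the sum in (2.1), we have $|\bar x_j|\le|x_j-\bar x_j|$ and $|p_j-\operatorname{sign}\bar x_j|\le|z_j-\bar z_j|$. So the sum is at most $\varepsilon h$. It is also at most $2\|\bar x\|_1\le C$, and it exceeds $\varepsilon^2$. Hence
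$$\varepsilon\le h\le\|z-\bar z\|\le\varepsilon+2\sqrt n\le C .$$

We first find a disc of minimizers of $\Phi$ near $z$. Choose $z'\in R$ with $z'_I=\bar z_I$ and $\|z'-z\|\le Ch$. Off $I$ we have $|z'_j|\le1+C_1h$ for a constant $C_1>0$. Set
$$\gamma=\min\{1,2C_1h/\eta\},\qquad z''=(1-\gamma)z'+\gamma\bar z .$$
Then $z''_I=\bar z_I$, $\|z''-z\|\le Ch$, and $|z''_j|\le1-c_1h$ off $I$ for a constant $c_1>0$.

Let $w=(z''-z)/h$, and enlarge $I$ to a set $J$ of size $s$. Then $1\le\|w_J\|\le\|w\|\le C$, and
$$\Phi\bigl(z+h(w+w')\bigr)=0\qquad\text{for all }w'\in R_J\text{ with }\|w'\|\le c_1. \tag{5.1}$$
Let $X$ be the minimum of $\operatorname{dist}(w+w',V)$ over these $w'$. We claim that $\mathbb P(X\le t)\ge ct^d$ for $0<t\le1$.

Gaussian regression gives $Y=HY_J+Y'$. Here $H:\mathbb R^J\to R$ is a fixed right inverse of the restriction. The matrix $Y'$ is independent of $Y_J$ and has i.i.d. nondegenerate Gaussian columns in $R_J$, which may be the zero space.

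The range of a standard Gaussian matrix is independent of its singular values. So for $t\le1/2$, with probability at least $ct^d$, the singular values of $Y_J$ lie in $[c,C]$ and its range passes within $t$ of $w_J$. On this event, $y=Y_J^\dagger w_J$ satisfies $c\le\|y\|\le C$. Given $Y_J$, the vector
$$w'=Y'y-(w-Hw_J)\in R_J$$
then has norm at most $c_1$ with probability at least $c$. Since
$$\|Yy-(w+w')\|=\|H(Y_Jy-w_J)\|\le Ct,$$
the claim follows.

By (2.2) and (5.1), Lemma 4.3 applies with $a=1$ and $\Lambda=4\kappa X^2$. Maximizing over the menu and using Lemma 5.1 gives
$$2\bar G(z)+\tfrac12\varepsilon^2\ge\frac{c\,\Phi(z)}{\psi_d(2+\kappa\beta^{-2/d})}.$$
Now (4.1) completes the proof. $\square$

### 5.3 Compressed sensing matrices and the start at the origin

We finally give lower bounds whose leading constants do not hide the dimension. Consider a finite dictionary with loss vector $g=(g_{V_i}(x))_{i\le q}$.

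Call a rule **continuous** if it samples with probabilities $\pi_i(g)$ that are continuous at every $g\ne0$ and satisfy
$$\sum_i\pi_i(g)g_i\ge\gamma\max_ig_i$$
for some $\gamma>0$. Examples are fixed positive probabilities and probabilities proportional to any positive power of the loss. The max-distance, capped and Motzkin rules are not continuous in general.

**Theorem 5.2.** *Assume (C$_s$). Let $1\le|T|\le s-1$ and $\delta=\min_i\delta_T(V_i)>0$.*

*(a) For $\kappa\ge\kappa_0$, there is a $\kappa$-instance with an $s$-sparse solution on which every rule satisfies $\Phi_k\ge\Phi_0/2$ for all $k\le\kappa\delta^2/4$.*

*(b) Suppose that the sketches span $R$, and fix a continuous rule. For all sufficiently large $\kappa$, depending on $A$, the dictionary and the rule, there is an $s$-sparse solution with $|\bar x|_{\min}=1/\kappa$ for which the run from $z^0=0$ satisfies*
$$\mathbb P\Bigl(\|x^k-\bar x\|\ge|\bar x|_{\min}\ \text{ for all }k\le\kappa\delta^2/32\Bigr)\ge\tfrac13 .$$

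*Proof.* Part (a) follows from Lemma 5.2. For (b), note from (2.3) and (2.4) that the expected gain is always at least $a\varepsilon^2$. Here $a\in(0,1)$ depends only on $A$, the dictionary and the rule.

*Step 1: continuity of the updates.* The minimizers of $\Phi$ on $z+V_i$ form the polytope $\{y\in z+V_i:\mathrm{sh}(y)=x^+\}$. If it is not a point, it has an edge. The direction $v$ of that edge satisfies $\langle v,\bar x\rangle=0$ by (2.1), and it spans one of the finitely many lines of the form $V_i\cap R_J$.

All these lines have $v_T\ne0$, because $\delta>0$. We can therefore choose $x^\circ$ with support $T$ and norm at most $\eta/2$ that is orthogonal to none of them. For $\bar x$ near $x^\circ$, every update is unique. It is also continuous in $(z,\bar x)$, since $\Phi$ is jointly continuous and locally uniformly coercive.

*Step 2: choice of the instance.* Fix $j\notin T$. Choose $\zeta>0$ so that $2\zeta<|x^\circ|_{\min}^2$ and
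$$\frac{\sqrt{2\zeta}}\delta\sum_{l\ge0}(1-a)^{l/2}\le\frac1{40}. \tag{5.2}$$
Run the rule from the origin with solution $x^\circ$. Summing the expected gains shows that $x^k\to x^\circ$ almost surely, and then $\Phi_k\to0$ by (2.1). Let $k_0$ be the first time with $\Phi_k<\zeta$.

One of the events $z_j^{k_0}\le0$ and $z_j^{k_0}\ge0$ has probability at least $1/2$. We treat the first and put $\bar x=x^\circ+e_j/\kappa$. The second case is symmetric.

Choose finitely many index strings $(i_0,\dots,i_{k_0-1})$ in this event, with total probability above $0.45$. Before time $k_0$ their iterates differ from $x^\circ$, so their loss vectors are nonzero. By Step 1 and continuity of the rule, for large $\kappa$ the run with solution $\bar x$ follows one of these strings with probability above $0.4$. Along each of them, for large $\kappa$,
$$\|x^k-\bar x\|\ge1/\kappa\ \ (k<k_0),\qquad\Phi_{k_0}<\zeta,\qquad z_j^{k_0}\le1/4 .$$

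*Step 3: stagnation.* Condition on such a string. From time $k_0$ on, the signs on $T$ are correct, so $\Phi\le\varepsilon^2/2+2/\kappa$ by (2.1). Let $k_1\ge k_0$ be the first time with $\Phi_k\le4/\kappa$. For $k_0\le k<k_1$ we have $\varepsilon^2\ge\Phi$, and hence
$$\mathbb E\bigl[\Phi_k\mathbf 1_{k<k_1}\bigr]\le(1-a)^{k-k_0}\zeta\qquad(k\ge k_0).$$
By Lemma 4.1, Jensen's inequality and (5.2), the dual path between $k_0$ and $k_1$ has expected length at most $1/40$. Its length is thus at most $1/4$ with probability at least $0.9$.

Applying Lemma 4.1 from time $k_1$ gives
$$\|z^k-z^{k_1}\|^2\le\frac{8(k-k_1)}{\kappa\delta^2}\le\frac14\qquad\text{for }0\le k-k_1\le\frac{\kappa\delta^2}{32}.$$
So $z_j^k\le\frac14+\frac14+\frac12=1$, and hence $x_j^k\le0$, for $k_0\le k\le k_1+\kappa\delta^2/32$. The total probability is at least $0.4\cdot0.9>1/3$. $\square$

**Corollary 5.2.** *For each $\alpha>0$ there is $c_\alpha>0$, depending only on $\alpha$, with the following property. Assume (C$_s$), $s\le c_\alpha n$, and*
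$$\|v\|_1\ge2\alpha\sqrt n\,\|v\|\qquad\text{for all }v\in R. \tag{5.3}$$
*Consider any dictionary, possibly depending on $A$, of at most $\exp(c_\alpha s)$ sketches of size at most $\tau$, where $1\le\tau\le c_\alpha s$. Then Theorem 5.2 applies with $\delta^2\ge c_\alpha s/n$.*

*Proof.* We use the small-ball method of Koltchinskii and Mendelson [17]. For a unit vector $v\in R$, let $F_v=\{j:|v_j|\ge\alpha/\sqrt n\}$. By (5.3), $2\alpha\sqrt n\le\alpha\sqrt n+\sqrt{|F_v|}$, so $|F_v|\ge\alpha^2n$.

Draw $t=s-1$ independent uniform indices. As $v$ ranges over the unit vectors of one sketch, each $F_v$ is a union of two sets from a class of VC dimension at most $\tau+1$. By Sauer's lemma, these sets have at most $M=(et/(\tau+1))^{2\tau+2}$ traces on $t$ points.

The Vapnik–Chervonenkis inequality [18, Theorem 12.5] states that the largest deviation of empirical frequency from probability exceeds $\theta$ with probability at most $8M\exp(-t\theta^2/32)$. Take $\theta=\alpha^2/2$ and a union bound over the dictionary. If $c_\alpha$ is small, then with probability above $1/2$ every such $F_v$ receives at least $\alpha^2t/2$ draws.

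The expected number of repeated draws is at most $t^2/(2n)\le\alpha^2t/8$. So with probability at least $1/2$ there are at most $\alpha^2t/4$ repeats. Both events occur for some sample. Its set $T$ of distinct indices meets every $F_v$ in at least $\alpha^2t/4$ points, and therefore $\delta^2\ge\alpha^4t/(4n)$. $\square$

Let $A$ be standard Gaussian with $n\ge2m$, and let $s\log(en/s)$ be at most a small absolute multiple of $m$. With probability tending to one as $m\to\infty$, condition (C$_s$) holds [16, Chapter 9], and (5.3) holds with an absolute $\alpha$ by Kashin's theorem [19].

When $s$, $m$ and $n$ are proportional, every dictionary in Corollary 5.2 thus needs an absolute multiple of $\kappa$ iterations for large $\kappa$. In contrast, the at most $2^n$ lines spanned by edge directions form a dictionary with $\Delta=0$. In this regime, the smallest dictionary of sketches of size at most $c_\alpha s$ that removes $\kappa$ has $\exp(\Theta(n))$ elements.

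## 6 Conclusion

For a fixed matrix and any menu distribution with $\sigma^2>0$, we determined the order in $\lambda/|\bar x|_{\min}$ of the best worst-case rate of sparse SBP. It is set by the distance from the sketches to the edge directions. The linear dependence in [1] cannot be improved by any rule on a finite dictionary that misses one of them. It does improve for fresh Gaussian sketches whose size is one or two below the rank, or below the sparsity in the exact recovery regime.

Two questions remain open. One is the best dependence of the upper bound on the dimension. The other is for which dictionaries a discontinuous rule started at the origin can avoid stagnation.
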